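# Causal Dantzig in proportional dimension: a sharp threshold for root-$n$ inference from two Gaussian environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal Dantzig estimates causal effects under hidden confounding from the difference between the Gram matrices of two environments. Its confidence intervals and its efficiency were established for a fixed number $p$ of covariates. We determine how far these results extend when $p=O(n)$ and no sparsity is assumed. We consider two centered Gaussian samples of comparable size, with well-conditioned covariance matrices and a well-conditioned Gram-shift matrix. The answer depends on an explicit number $\tau$, which plays the role of $p/n$ in least squares. If $\tau$ has a limit of at least one, no estimator of a causal coefficient is uniformly root-$n$ consistent on any fixed operator-norm neighborhood of the model. If the limit is below one, we find the exact local minimax variance, and a degrees-of-freedom adjustment of the causal Dantzig attains it with valid confidence intervals. The unadjusted estimator can lose the root-$n$ rate as soon as $p\gg\sqrt n$.

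## 1 Introduction

Data from two environments can identify causal effects in spite of hidden confounders. Rothenhäusler, Bühlmann and Meinshausen (2019) showed that under additive interventions the causal coefficient solves a linear system built from differences of Gram matrices. The sample solution is the *causal Dantzig*. For fixed $p$ they proved asymptotic normality, and efficiency for Gaussian data when measurement errors are allowed. For large $p$ they turned to sparsity.

The estimator resembles least squares, where the variance of a coefficient scales as $1/(n-p)$ without any sparsity. We ask what replaces $n-p$ for the causal coefficient. For Gaussian data satisfying Assumption 1 below, the answer is a $2\times2$ matrix $N-\Theta$. Here $N$ holds the two sample sizes and $\Theta$ is an effective dimension.

1. While $N-\Theta$ stays positive definite on the scale of $n$, its inverse determines the smallest attainable variance. Otherwise the root-$n$ rate is unattainable. Both statements are local: they hold near every given model.
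2. The bound is attained by dividing each Gram matrix by its residual degrees of freedom instead of its sample size.

For example, suppose that the interventions double the covariance of the covariates and that the two samples have equal size. Then the threshold is at $n=10p$ observations in total, although the causal Dantzig can be computed from $n\ge p$.

### 1.1 Setting and notation

In environment $e\in\{1,2\}$ we observe $n_e$ independent copies of a row vector $(X^e,Y^e)\sim\mathcal N(0,\Sigma^e)$ with $X^e\in\mathbb R^p$. The two samples are independent, and $n=n_1+n_2$. The data matrices are $\mathbf X^e,\mathbf Y^e$, and $\mathbf X,\mathbf Y$ are their stacked versions. Put

$$\Gamma_e=\operatorname{Cov}(X^e),\qquad G=\Gamma_1-\Gamma_2,\qquad Z=\operatorname{Cov}(X^1,Y^1)-\operatorname{Cov}(X^2,Y^2).$$

Rothenhäusler et al. consider a linear structural equation model with $Y^e\leftarrow X^e\beta^0+\varepsilon^e$. Its noise vector is $\eta^0+\delta^e$, where the intervention $\delta^e$ is uncorrelated with $\eta^0$ and does not act on $Y$. Then $\operatorname{Cov}(X^e,\varepsilon^e)$ does not depend on $e$. This *inner-product invariance* says that $G\beta^0=Z$.

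We treat two models for the pair $\Sigma=(\Sigma^1,\Sigma^2)$ of positive definite matrices.

- $\mathcal M^+$ consists of all pairs with invertible $G$, and $\beta^0=G^{-1}Z$. It imposes inner-product invariance only. Locally, it is the errors-in-variables model in which the causal Dantzig is efficient for fixed $p$.
- $\mathcal M^-$ is the subset on which the variances $\sigma_e^2=\operatorname{Var}(Y^e-X^e\beta^0)$ agree. These are exactly the pairs in $\mathcal M^+$ generated by additive interventions without measurement error. To generate a given pair, take for $\delta^e$ the residual of $X^e$ after regression on $\varepsilon^e$.

The target is $\psi=a^\top\beta^0$ for a known unit vector $a$, for instance a single coefficient. All quantities may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\Phi$ for the standard normal distribution function.

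**Assumption 1.** There is a constant $\kappa$ such that for all $n$ and both $e$,

$$n_e\ge n/\kappa,\qquad p\le\kappa n,\qquad \|\Sigma^e\|,\ \|(\Sigma^e)^{-1}\|,\ \|G^{-1}\|\le\kappa .$$

### 1.2 Relation to other work

Long et al. (2023) express the causal Dantzig as a generalized method of moments estimator, connect it with Lewbel (2012) and derive optimal weights for fixed $p$. Wang et al. (2024) weaken the identification conditions. Schur et al. (2026) let the number of environments grow while the number of covariates is fixed.

The closest efficiency results come from two directions. For smooth functionals in Gaussian models, bias reduction attains the classical bound when $p\le n^\alpha$ with $\alpha<1$ (Koltchinskii and Zhilova, 2021). With proportionally many instruments and a fixed number of regressors, the variance acquires one additional term (Bekker, 1994), and Chioda and Jansson (2009) prove optimality among invariant procedures. In our problem the number of endogenous regressors is proportional to $n$. Terms of every order then contribute, and their sum can diverge. Lu (2026) studies linear functionals in proportional dimension for the ordinary linear model. We know of no earlier efficiency bound or threshold for the causal Dantzig model in this regime.

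Several of our tools are borrowed. The variance series is that of Bhattacharyya (1946), whose inequality concerns unbiased estimators; see also Robins et al. (2008). To make it a bound for all estimators we use the contraction criterion for Gaussian limits of polynomials (Nualart and Peccati, 2005). The upper bound uses two theorems of Bandeira, Boedihardjo and van Handel (2023), a factorization in the spirit of Lehner (1999), and Gaussian integration by parts as in Nourdin and Peccati (2009). The adjustment is related to the corrections of Nagar (1959), Mestre (2008) and Bellec and Zhang (2022). The spectral gap it relies on is akin to eigenvalue separation in spiked Fisher matrices (Wang and Yao, 2017).

### 1.3 Overview

Section 2 defines the effective dimension. Section 3 states the lower bound, and Section 4 gives an estimator that attains it. All proofs are collected in the Appendix.

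## 2 Effective dimension

**Definition 1.** Let $N=\operatorname{diag}(n_1,n_2)$. The *effective dimension* is the $2\times2$ matrix with entries

$$\Theta_{ef}=\operatorname{tr}(\Gamma_eG^{-1}\Gamma_fG^{-1}).$$

We set $T=N^{-1/2}\Theta N^{-1/2}$ and $\tau=\|T\|$.

If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\Gamma_2^{-1}\Gamma_1$, then

$$\Theta=\sum_{j=1}^p\frac1{(\lambda_j-1)^2}\begin{pmatrix}\lambda_j^2&\lambda_j\\ \lambda_j&1\end{pmatrix}.$$

Thus $\Theta$ is positive semidefinite with positive entries, and $\tau<1$ means that $N-\Theta$ is positive definite. Only the distribution of the covariates enters.

### 2.1 A series of variances

Let $\omega_e^2=\operatorname{Var}(X^eG^{-1}a)$ and $\rho=\operatorname{Cov}(X^eG^{-1}a,\varepsilon^e)$. By inner-product invariance, $\rho$ is the same in both environments. For $K\ge1$ define

$$\Lambda^{(K)}=N^{-1/2}\Big(\sum_{k=0}^{K-1}T^k\Big)N^{-1/2},\qquad V_K^\pm=\sum_{e,f}\Lambda^{(K)}_{ef}\,(\omega_e^2\sigma_f^2\pm\rho^2).$$

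The minus sign is used only in $\mathcal M^-$. The first term $V_1^+$ is the fixed-$p$ variance of the causal Dantzig. If $\tau<1$, the series converges to

$$V^\pm=\sum_{e,f}\Lambda_{ef}\,(\omega_e^2\sigma_f^2\pm\rho^2),\qquad \Lambda=(N-\Theta)^{-1}.$$

### 2.2 Example

If $\Gamma_1=\lambda\Gamma_2$, then

$$\tau=\frac p{(\lambda-1)^2}\Big(\frac{\lambda^2}{n_1}+\frac1{n_2}\Big).$$

When also $\rho=0$, we have $V^\pm=V_1^\pm/(1-\tau)$. For equal sample sizes, $\tau=1$ corresponds to $n=10p$ if $\lambda=2$ and to $n=122p$ if $\lambda=1.2$.

The same formula for $\tau$ holds, up to $O(1/n)$, if a fixed model is enlarged by covariates that are independent of everything else and have variance ratio $\lambda$. Irrelevant covariates therefore count in full unless their irrelevance is known.

## 3 A lower bound for all estimators

For $\Sigma\in\mathcal M^\pm$ and $\epsilon>0$, let

$$\mathcal U^\pm_\epsilon=\{\tilde\Sigma\in\mathcal M^\pm:\ \max_e\|\tilde\Sigma^e-\Sigma^e\|\le\epsilon\}.$$

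In the next theorem, $\tau$ and the variances are evaluated at the center $\Sigma$. The estimator may know this center.

**Theorem 1.** Fix a sign, and let $\Sigma\in\mathcal M^\pm$ be a sequence satisfying Assumption 1. For every sequence of estimators $\hat\psi$, all $\epsilon,z>0$ and every integer $K\ge1$,

$$\limsup_{n\to\infty}\ \inf_{\tilde\Sigma\in\mathcal U_\epsilon^\pm}\mathbb P_{\tilde\Sigma}\Big[|\hat\psi-\psi(\tilde\Sigma)|\le z\sqrt{V_K^\pm}\Big]\le2\Phi(z)-1. \tag{1}$$

In particular:

1. If $\limsup\tau<1$, then (1) holds with $V^\pm$ in place of $V_K^\pm$.
2. If $\liminf\tau\ge1$, then for every constant $C$,
$$\inf_{\tilde\Sigma\in\mathcal U^\pm_\epsilon}\mathbb P_{\tilde\Sigma}\big[|\hat\psi-\psi(\tilde\Sigma)|\le C/\sqrt n\big]\to0 .$$

In the second case the parameter is identified and $G$ is well conditioned, yet every interval of length $O(n^{-1/2})$ has worst-case coverage tending to zero.

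Knowing that one environment is observational does not help. If $G$ is positive definite and $\epsilon$ is small, every pair in $\mathcal U_\epsilon^-$ is generated with $\delta^2=0$ and $\delta^1\sim\mathcal N(0,\tilde G)$.

The proof, in Section 6.1, replaces the least favorable direction of classical theory by a differential operator $\mathcal D$ of order $K$. In high dimension $\mathcal D$ approximately obeys the product rule, so its exponential behaves like a translation. Applied to a prior, this translation moves the target. Applied to the likelihood, it produces a Gaussian shift experiment. Integration by parts shows that both operations give asymptotically the same distribution of the data.

## 4 Causal Dantzig with a degrees-of-freedom adjustment

We define the estimator in Section 4.1, show in Section 4.2 that it attains the bound, and compare it with the original in Section 4.3.

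### 4.1 The estimator

Let $n>p$. For $x\in(0,1)$, divide the $n-p$ residual degrees of freedom as $\nu_1=(n-p)x$ and $\nu_2=(n-p)(1-x)$. Put

$$\Omega=\operatorname{diag}(\nu_1^{-1}\mathrm{Id}_{n_1},-\nu_2^{-1}\mathrm{Id}_{n_2}),\qquad \hat\beta(x)=(\mathbf X^\top\Omega\mathbf X)^{-1}\mathbf X^\top\Omega\mathbf Y .$$

The causal Dantzig is $\hat\beta(n_1/n)$. We choose $x$ from the covariates instead.

**Definition 2.** Let the columns of $U$ be an orthonormal basis of $\ker\mathbf X^\top$, and let $U_2$ consist of the last $n_2$ rows of $U$. Let $\alpha_1,\dots,\alpha_{n-p}\in[0,1]$ be the eigenvalues of $U_2^\top U_2$. Among the solutions of

$$\sum_{j=1}^{n-p}\frac1{x-\alpha_j}=0, \tag{2}$$

let $\hat x$ be one that is farthest from $\{\alpha_j\}$. The *adjusted causal Dantzig* is $\hat\beta(\hat x)$.

Equation (2) has one solution between any two consecutive distinct eigenvalues. At a solution, $\nu_e$ equals $n_e$ minus the total leverage of environment $e$ in the fit $\mathbf X\hat\beta(x)$; see the proof of Lemma 5. There is no tuning parameter.

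### 4.2 Confidence intervals

At $x=\hat x$ compute

$$P=\Omega-\Omega\mathbf X(\mathbf X^\top\Omega\mathbf X)^{-1}\mathbf X^\top\Omega,\qquad \mathbf r=P\mathbf Y,\qquad \mathbf b=\Omega\mathbf X(\mathbf X^\top\Omega\mathbf X)^{-1}a,$$

and split them into blocks by environment. In analogy with the variance estimators of Rao (1970), define

$$\hat\Lambda_{ef}=\|P_{ef}\|_F^2,\qquad (\hat\sigma_e^2,\hat\omega_e^2,\hat\rho_e)=\sum_f(\hat\Lambda^{-1})_{ef}\,\big(\|\mathbf r_f\|^2,\|\mathbf b_f\|^2,\mathbf b_f^\top\mathbf r_f\big).$$

Finally, set

$$\hat\psi^+=a^\top\hat\beta(\hat x),\qquad \hat\psi^-=\hat\psi^+-\frac{\hat\rho_1+\hat\rho_2}{\hat\sigma_1^2+\hat\sigma_2^2}\,\mathbf Y^\top P\mathbf Y,\qquad \hat V^\pm=\sum_{e,f}\hat\Lambda_{ef}(\hat\omega_e^2\hat\sigma_f^2\pm\hat\rho_e\hat\rho_f).$$

The statistic $\mathbf Y^\top P\mathbf Y$ estimates $\sigma_1^2-\sigma_2^2$, which vanishes in $\mathcal M^-$.

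**Theorem 2.** Fix a sign, and let $\Sigma\in\mathcal M^\pm$ be a sequence satisfying Assumption 1 with $\limsup\tau<1$. The statistics above are well defined with probability tending to one, and

$$\frac{\hat\psi^\pm-\psi}{\sqrt{V^\pm}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat V^\pm}{V^\pm}\xrightarrow{\mathbb P}1 .$$

Hence the interval with center $\hat\psi^\pm$ and half-length $z(\hat V^\pm)^{1/2}$ has asymptotic coverage $2\Phi(z)-1$.

The theorem holds along all admissible sequences, so it holds uniformly on $\mathcal U_\epsilon^\pm$ for small $\epsilon$. On that set $\tau$ and $V^\pm$ vary by a factor $1+O(\epsilon)$. The bound in part 1 of Theorem 1 is therefore attained as $\epsilon\to0$, by an estimator that does not know the center.

### 4.3 Comparison with the unadjusted estimator

Let $t_e=\operatorname{tr}(\Gamma_eG^{-1})/n_e$.

**Proposition 1.** Under Assumption 1 and $p=o(n)$,

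$$a^\top\hat\beta(n_1/n)=\hat\psi^+-(t_1+t_2)(\rho+o_P(1))+O_P(1/n).$$

We always have $t_e=O(p/n)$, so the fixed-$p$ limit law of the causal Dantzig remains valid for $p=o(\sqrt n)$. If $G$ is definite, then $|t_1+t_2|\asymp p/n$. If in addition $\rho$ stays away from zero and $\sqrt n\ll p\ll n$, the causal Dantzig is not root-$n$ consistent.

## 5 Discussion

For two well-conditioned Gaussian environments, Theorems 1 and 2 settle when root-$n$ inference on a causal coefficient is possible without sparsity, and with what variance. Beyond the threshold, this rate requires further restrictions on the model.

The lower bound carries over to any model that contains the Gaussian one. The upper bound is proved only for centered Gaussian data, so it does not cover mean shifts. We have not determined the optimal rate for $\tau\ge1$, nor treated more than two environments.

## 6 Appendix

Throughout, let

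$$D=\Sigma^1-\Sigma^2,\qquad Q=\operatorname{diag}(G^{-1},0),\qquad \theta=\binom{-\beta^0}{1},\qquad w=\binom{G^{-1}a}{0}.$$

These have bounded norms, and $\|w\|\ge1/\kappa$. The first $p$ coordinates of $D\theta$ vanish. Moreover $\sigma_e^2=\theta^\top\Sigma^e\theta$, $\omega_e^2=w^\top\Sigma^ew$ and $\rho=w^\top\Sigma^e\theta$. Positive constants $c,C$ never depend on $n$.

### 6.1 Proofs for Section 3

#### 6.1.1 Flat tensors

Consider tensors of fixed order whose dimensions depend on $n$. Call such a tensor *flat* if its Frobenius norm is $O(1)$ and every split of its slots into two nonempty groups gives a matrix of operator norm $O(n^{-1/2})$. Bounded vectors are flat. Flatness is preserved by permuting slots, embedding the slot spaces isometrically and adding boundedly many terms.

A *chain* of order $k$ has slots indexed by pairs $(i_1,j_1),\dots,(i_k,j_k)$ and entries

$$n^{-(k-1)/2}\,v_{i_1}(B_1)_{j_1i_2}\cdots(B_{k-1})_{j_{k-1}i_k}\,v'_{j_k}.$$

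The end vectors $v,v'$ and the *links* $B_l$ have bounded norms and dimensions $O(n)$.

Chains are flat. Indeed, each split gives a Kronecker product. A link within one group contributes its Frobenius norm $O(\sqrt n)$ to the operator norm, whereas a link between the groups contributes $O(1)$. At least one link is of the second kind.

Write $\exp_m(x)=\sum_{j\le m}x^j/j!$.

**Lemma 1.** Let $\mathcal D=\sum_{k=1}^K\langle A_k,\nabla^k\rangle$ have constant, flat coefficient tensors, and fix $h\in\mathbb R$.

(a) Let $\varphi$ be the standard normal density, and suppose $s^2=\int(\mathcal D\varphi)^2/\varphi\ge c$. Then $s=O(1)$. There is a function $\zeta$, standard normal under $\varphi$ and not depending on $h$, such that

$$\lim_{m\to\infty}\limsup_{n\to\infty}\big\|\exp_m(h\mathcal D)\varphi-e^{hs\zeta-h^2s^2/2}\varphi\big\|_{L^1}=0 .$$

(b) Let $F$ be smooth and real, with $\nabla^kF(y)$ flat for every $k\ge1$. Then

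$$\lim_{m\to\infty}\limsup_{n\to\infty}\big|\exp_m(h\mathcal D)e^{\mathrm iF}-e^{\mathrm i(F+h\mathcal DF)}\big|(y)=0 .$$

Both limits are uniform over families that satisfy the assumptions with common constants.

*Proof.* Consider a complete contraction of boundedly many flat tensors, in which no tensor is contracted with itself. Call it *paired* if the tensors fall into pairs, with all slots of each tensor joined to its partner.

An unpaired contraction is $O(n^{-1/2})$. To see this, choose tensors $A,B$ such that some but not all slots of $A$ are joined to $B$. Contracting these slots gives a tensor of Frobenius norm $O(n^{-1/2})\|B\|_F$. Now absorb the remaining tensors one at a time. By Cauchy–Schwarz, each step multiplies the Frobenius norm by at most a constant.

(a) Let $\xi_j=\mathcal D^j\varphi/\varphi$. It is a sum of Wick polynomials with coefficient tensors $(-1)^{k_1+\dots+k_j}A_{k_1}\otimes\dots\otimes A_{k_j}$. The expectation of a product of Wick polynomials is the sum of all complete contractions that never join two slots of the same factor (Janson, 1997, Chapter 3).

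Up to $O(n^{-1/2})$, only paired contractions remain. Each pair contributes $s^2=O(1)$ after summing over orders and slot bijections. Thus every mixed moment of $(\xi_j)_j$ agrees, up to $O(n^{-1/2})$, with that of $(s^j\mathrm{He}_j(g))_j$. Here $g\sim\mathcal N(0,1)$ and $\mathrm{He}_j$ are the Hermite polynomials.

It follows that the moments of $\xi_1/s$ converge to those of $g$. Expanding the square also gives $\xi_j-s^j\mathrm{He}_j(\xi_1/s)\to0$ in $L^2$.

The nonconstant polynomial $\xi_1$ has a continuous law. Let $\zeta$ be its increasing transform to $\mathcal N(0,1)$. Convergence in law together with all moments gives $\xi_1/s-\zeta\to0$ in every $L^q$, $q<\infty$. Hence $\xi_j-s^j\mathrm{He}_j(\zeta)\to0$ in $L^2$. Finally,

$$e^{hs\zeta-h^2s^2/2}=\sum_j\frac{(hs)^j}{j!}\mathrm{He}_j(\zeta),$$

and the terms with $j>m$ have squared $L^2$ norm $\sum_{j>m}(hs)^{2j}/j!$.

(b) By the chain rule, $e^{-\mathrm iF}\mathcal D^je^{\mathrm iF}$ is a sum of contractions of $j$ tensors $A_k$ with tensors $\mathrm i\nabla^lF$. The paired ones sum to $(\mathrm i\mathcal DF)^j$. Since $\mathcal DF=O(1)$, summing over $j\le m$ proves the claim. ∎

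#### 6.1.2 Derivatives of the target

For a pair $y=(y_1,y_2)$ of $(p+1)\times(p+1)$ matrices, put

$$\Sigma^e(y)=\Sigma^e+(\Sigma^e)^{1/2}\,\frac{y_e+y_e^\top}{\sqrt{2n_e}}\,(\Sigma^e)^{1/2},\qquad \mathcal B_r=\{y:\max_e\|y_e\|\le r\sqrt n\}.$$

We take $r$ small enough, depending on $\kappa$, that $\Sigma(y)$ satisfies Assumption 1 with $2\kappa$ on $\mathcal B_r$. Define

$$F_w(y)=\sqrt n\,\psi(\Sigma(y)),\qquad F_\theta(y)=\sqrt n\,(\sigma_1^2-\sigma_2^2)(\Sigma(y)),$$

and extend $v\mapsto F_v$ linearly to the span of $w$ and $\theta$.

**Lemma 2.** Let $v,v'$ be combinations of $w$ and $\theta$ with bounded coefficients. For $y\in\mathcal B_r$ and $k\ge1$, the tensor $\nabla^kF_v(y)$ is a sum of boundedly many chains, up to permutations and embeddings of slots. Moreover $\|\nabla^kF_v(y)-\nabla^kF_v(0)\|_F\le C_kr$, and

$$\sum_{k=1}^K\frac{\langle\nabla^kF_v(0),\nabla^kF_{v'}(0)\rangle}{k!}=n\sum_{e,f}\Lambda^{(K)}_{ef}\Big[(v^\top\Sigma^ev')\sigma_f^2+(v^\top\Sigma^e\theta)(v'^\top\Sigma^f\theta)\Big]+O(1/n). \tag{3}$$

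*Proof.* Note that $\sigma_1^2-\sigma_2^2$ is the Schur complement of $G$ in $D$. If $D$ changes to $D+E$, the Neumann series shows that $F_v$ changes by

$$\sqrt n\sum_{k\ge1}(-1)^{k-1}v^\top E(QE)^{k-1}\theta .$$

The same expansion holds at any $y\in\mathcal B_r$, with $w,\theta,Q$ evaluated there. These differ from their values at $0$ by $O(r)$ in norm. The matrix $E$ is linear in the increment of $y$ and carries a factor $n^{-1/2}$. This proves the first two claims.

Let $E_1,\dots,E_k$ be independent copies of $E$ for a standard normal increment. Their entries satisfy

$$\mathbb E[E_{ij}E_{i'j'}]=\sum_en_e^{-1}\big(\Sigma^e_{ii'}\Sigma^e_{jj'}+\Sigma^e_{ij'}\Sigma^e_{ji'}\big).$$

The $k$th term on the left of (3) equals

$$n\sum_{\varsigma\in S_k}\mathbb E\big[(v^\top E_1Q\cdots QE_k\theta)(v'^\top E_{\varsigma(1)}Q\cdots QE_{\varsigma(k)}\theta)\big].$$

Expand the expectation. Each term is $n/(n_{e_1}\cdots n_{e_k})$ times two bounded bilinear forms and some traces, each of size $O(n)$. Every trace contains a factor $Q$ from each of the two products, so there are at most $k-1$ traces.

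Equality requires that each $Q$ in the first product be joined at both ends to a single $Q$ in the second. This happens only if the two products are joined in the same order or in reverse order. These two cases give

$$n\sum_{e,f}\frac{(T^{k-1})_{ef}}{\sqrt{n_en_f}}\Big[(v^\top\Sigma^ev')\sigma_f^2+(v^\top\Sigma^e\theta)(v'^\top\Sigma^f\theta)\Big].$$

All other terms are $O(1/n)$. ∎

#### 6.1.3 Proof of Theorem 1

Let $u=w$ for the plus sign and $u=w-(\rho/\sigma_1^2)\theta$ for the minus sign. In the second case $u^\top\Sigma^e\theta=0$ for both $e$. In both cases the bracket in (3) with $v=v'=u$ equals $\omega_e^2\sigma_f^2\pm\rho^2$.

The last coordinate of $u$ is its coefficient of $\theta$. Hence $\|w\|\le(1+\|\theta\|)\|u\|$, and the bracket lies between $c$ and $C$. Since $T$ has positive entries, the term of $nV_K^\pm$ that involves $T^k$ lies between $c\tau^k$ and $C\tau^k$, with constants depending only on $\kappa$. Parts 1 and 2 therefore follow from (1) by letting $K\to\infty$.

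To prove (1), define

$$A_k=\frac{\nabla^kF_u(0)}{k!},\qquad \mathcal D=\sum_{k=1}^K\langle A_k,\nabla^k\rangle,\qquad \mathcal I=\sum_{k=1}^Kk!\,\|A_k\|_F^2 .$$

By Lemma 2, $\mathcal I=nV_K^\pm+O(1/n)$. The same lemma gives, on $\mathcal B_r$,

$$\mathcal DF_w=\mathcal I+O(r)+o(1),\qquad\text{and for the minus sign}\qquad \mathcal DF_\theta=O(r)+o(1). \tag{4}$$

From now on, the constants $C$ and those in $O(r)$ depend only on $\kappa$ and $K$. Terms $o(1)$ refer to $n\to\infty$ with all other parameters fixed.

*Step 1: the prior.* Let $\pi$ be the density of $\mathcal N(0,c_1^2r^2\,\mathrm{Id})$ on the space of $y$. For small $c_1=c_1(\kappa)$, the standard norm bound for Gaussian matrices gives $\pi(\mathcal B_{r/2}^c)\le2e^{-n/2}$.

Choose a smooth cutoff $0\le\chi\le1$ that equals one on $\mathcal B_{r/2}$, vanishes outside $\mathcal B_r$, and has derivatives of each fixed order bounded by a polynomial in $n$. One can convolve the indicator of $\mathcal B_{3r/4}$ with a product of one-dimensional bump densities, scaled so that the product is supported in the unit ball.

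The functions $F_w$ and $F_\theta$ are $C$-Lipschitz on the convex set $\mathcal B_r$. Extend them to Lipschitz functions with the same range, and let $\mu_w,\mu_\theta$ be the means under $\pi$. The Gaussian Poincaré inequality gives

$$\int\chi\,|F_v-\mu_v|\,\pi\,dy\le Cr,\qquad v\in\{w,\theta\}. \tag{5}$$

Let $\mathcal D^*$ be the formal adjoint of $\mathcal D$. After rescaling $y$, Lemma 1(a) provides probability densities $\pi_h$ that approximate $\exp_m(h\mathcal D^*)\pi$. The ratio $\pi_h/\pi$ is bounded in $L^2(\pi)$ as $n\to\infty$, so $\pi_h(\mathcal B_{r/2}^c)=o(1)$.

*Step 2: the likelihood.* For the plus sign, let $\mathsf p_y=\mathsf p'_y$ be the density of the data under $\Sigma(y)$.

For the minus sign, modify the last diagonal entry of $\Sigma^1(y)$. Subtract $\mu_\theta/\sqrt n$ to define $\mathsf p_y$, and subtract $F_\theta(y)/\sqrt n$ to define $\mathsf p'_y$. Both changes are $O(r)$ and leave $\psi$ unchanged, and the second one equalizes the residual variances. Pinsker's inequality gives

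$$\|\mathsf p_y-\mathsf p'_y\|_{L^1}\le C|F_\theta(y)-\mu_\theta|. \tag{6}$$

For either sign, small $r$ and $y\in\mathcal B_r$, the density $\mathsf p'_y$ belongs to a pair in $\mathcal U_\epsilon^\pm$ with target $F_w(y)/\sqrt n$.

The covariance matrices of $\mathsf p_y$ are affine in $y$. The heat equation therefore gives

$$\nabla_{y_e}\mathsf p_y=(2n_e)^{-1/2}\sum_{o=1}^{n_e}(\Sigma^e)^{1/2}\,\nabla_o^2\mathsf p_y\,(\Sigma^e)^{1/2}, \tag{7}$$

where $\nabla_o$ differentiates in observation $o$ of environment $e$. Hence $\mathcal D^j\mathsf p_y=\tilde{\mathcal D}^j\mathsf p_y$ for an operator $\tilde{\mathcal D}$ that acts on the data and has constant coefficients.

Substituting (7) splits each slot of a chain into two slots joined by the link $\mathrm{Id}_{n_e}$, with a factor $(2n_e)^{-1/2}$. The coefficients of $\tilde{\mathcal D}$ are thus sums of chains. They remain so after the data are whitened.

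Let $s_y^2=\int(\mathcal D\mathsf p_y)^2/\mathsf p_y$. We claim that on $\mathcal B_r$,

$$s_y^2=\mathcal I+O(r)+o(1). \tag{8}$$

Whitening with the covariances of $\mathsf p_y$ instead of $\Sigma^e$ changes end vectors and links by $O(r)$. It therefore suffices to compute at the center $\Sigma$, where we write $\mathsf p$ for the density.

By (7), $\langle A_k,\nabla^k\rangle\mathsf p/\mathsf p$ is a sum over $k$-tuples of observations. Each term has second moment $O(n^{-k})$. Terms belonging to different multisets are orthogonal, because their Hermite degrees differ in some observation. Tuples with a repetition thus contribute $O(1/n)$.

For distinct observations the term is $\langle A_k,S_{o_1}\otimes\dots\otimes S_{o_k}\rangle$, where the $S_o$ are the independent scores. The score of a whitened observation $g$ in environment $e$ is $(2n_e)^{-1/2}(gg^\top-\mathrm{Id})$. Hence $\sum_o\operatorname{Cov}(S_o)$ is the orthogonal projection onto pairs of symmetric matrices, which fixes every slot of $A_k$. These terms contribute $k!\|A_k\|_F^2+O(1/n)$, proving (8).

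For small $r$, Lemma 1(a) now shows that $\exp_m(h\mathcal D)\mathsf p_y$ is approximated, uniformly on $\mathcal B_r$, by

$$\mathsf q_{h,y}=\exp(hs_y\zeta_y-h^2s_y^2/2)\,\mathsf p_y,$$

where $\zeta_y$ is standard normal under $\mathsf p_y$. For each $y$ this is a Gaussian shift experiment in $h$ with information $s_y^2$.

*Step 3: two descriptions of one mixture.* Integration by parts gives

$$\int\chi\,\mathsf p_y\,\exp_m(h\mathcal D^*)\pi\,dy=\int\pi\,\exp_m(h\mathcal D)(\chi\mathsf p_y)\,dy .$$

Terms in which a derivative falls on $\chi$ vanish on $\mathcal B_{r/2}$. Elsewhere their $L^1$ norms in the data are polynomially bounded, by (7). Their total contribution is exponentially small. Letting first $n$ and then $m$ tend to infinity yields

$$\Big\|\int\chi\,\mathsf p_y\,\pi_h\,dy-\int\chi\,\mathsf q_{h,y}\,\pi\,dy\Big\|_{L^1}=o(1). \tag{9}$$

*Step 4: the target under $\pi_h$.* The same integration by parts, combined with Lemma 1(b), gives for every real $b$

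$$\int\chi\,e^{\mathrm ibF_w}\pi_h\,dy=\int\chi\,e^{\mathrm ib(F_w+h\mathcal DF_w)}\pi\,dy+o(1).$$

By (4) and (5),

$$\int\chi\,\big[1-\cos\big(b(F_w-\mu_w-h\mathcal I)\big)\big]\pi_h\,dy\le C|b|(1+|h|)r+o(1).$$

Average over $b\in[0,2/\sqrt r]$. The average of $1-\cos(bx)$ is at least $1/2$ when $|x|\ge\sqrt r$. Thus

$$\pi_h\big(|F_w-\mu_w-h\mathcal I|>\sqrt r\big)\le C(1+|h|)\sqrt r+o(1). \tag{10}$$

For the minus sign, the same argument gives this bound for the event $|F_\theta-\mu_\theta|>\sqrt r$.

*Step 5: conclusion.* Let $\gamma_n$ denote the infimum in (1), and put

$$\hat h=\frac{\sqrt n\,\hat\psi-\mu_w}{\mathcal I},\qquad \Delta=\frac{z\sqrt{nV_K^\pm}+\sqrt r}{\mathcal I}.$$

Average the coverage under $\mathsf p'_y$ against $\chi\pi_h$. By (6), (9) and Step 4, for every $h$,

$$\gamma_n\le\int\chi\,\mathsf q_{h,y}\big[|\hat h-h|\le\Delta\big]\,\pi\,dy+C(1+|h|)\sqrt r+o(1).$$

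Now average over $h\sim\mathcal N(0,H^2)$, using bounded convergence for the last term. In the experiment $\mathsf q_{h,y}$ with $y$ fixed, the posterior of $h$ is normal with precision $s_y^2+H^{-2}$. No interval of length $2\Delta$ has more posterior mass than the central one. Hence

$$\gamma_n\le\sup_{y\in\mathcal B_r}\Big\{2\Phi\Big(\Delta\sqrt{s_y^2+H^{-2}}\Big)-1\Big\}+C(1+H)\sqrt r+o(1).$$

Insert (8), and let $n\to\infty$, then $r\to0$, then $H\to\infty$. This proves (1). ∎

### 6.2 Proofs for Section 4

In this section constants may also depend on $\limsup\tau<1$.

#### 6.2.1 Linearization

Put $s_1=1$, $s_2=-1$ and $\nu_e^*=n_e(1-s_et_e)$. Then $\nu_1^*+\nu_2^*=n-p$.

The eigenvalues of $s_e\Gamma_eG^{-1}$ are $\lambda_j/(\lambda_j-1)$ for $e=1$ and $1/(1-\lambda_j)$ for $e=2$. They lie outside $[0,1]$, so each is at most its square. It follows that

$$\nu_e^*\ge n_e-\Theta_{ee}\ge n_e(1-\tau).$$

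Hence $n-p\ge cn$, and $x^*=\nu_1^*/(n-p)$ stays away from $0$ and $1$.

We work in $\mathbb R^{p+1}\oplus\mathbb R^{n_1}\oplus\mathbb R^{n_2}$, with blocks numbered $0,1,2$. Smaller vectors and matrices are padded with zeros. Let $J_e$ be the projection onto block $e$. Let $W$ be the symmetric matrix whose $(e,0)$ block is $n_e^{-1/2}(\mathbf X^e,\mathbf Y^e)$ for $e=1,2$, and which vanishes apart from these blocks and their transposes.

Write $W=\sum_ig_iW_i$ with independent standard normal $g_i$. Direct calculation gives

$$\sum_iW_iBW_i=\mathcal S(B)+\sum_e\frac{\Sigma^eB^\top J_e+J_eB^\top\Sigma^e}{n_e},\qquad \mathcal S(B)=\sum_e\frac{\operatorname{tr}(J_eB)\Sigma^e+\operatorname{tr}(\Sigma^eB)J_e}{n_e}. \tag{11}$$

The remainder after $\mathcal S(B)$ is $O(\|B\|/n)$ and vanishes for block diagonal $B$. Also,

$$\Big\|\sum_iW_i^2\Big\|\le C,\qquad \sum_i|\operatorname{tr}(W_iB)|^2\le\frac Cn\|B\|_F^2 . \tag{12}$$

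Define $L(x)=W-\sum_ed_e(x)J_e$ with $d_e(x)=s_e\nu_e(x)/n_e$. Its derivative in $x$ is $-J$, where $J=\sum_e(n-p)J_e/n_e$.

To *reduce* a matrix is to delete the row and column of $Y$. Let $R(x)$ be the inverse of the reduced $L(x)$, padded with zeros. With $P,\mathbf r,\mathbf b$ evaluated at $x$, block inversion shows that:

- the $(e,f)$ block of $R(x)$ is $-\sqrt{n_en_f}\,P_{ef}$;
- block $e$ of $R(x)a$ is $\sqrt{n_e}\,\mathbf b_e$;
- the vector $\theta-R(x)L(x)\theta$ has blocks $(-\hat\beta(x),1)$, $\sqrt{n_1}\,\mathbf r_1$ and $\sqrt{n_2}\,\mathbf r_2$.

Write $L=L(x^*)$ and $R=R(x^*)$. Set $M=Q-J_1+J_2$ and $E=W+\mathcal S(M)$. Since $\mathcal S(M)=-D+\sum_et_eJ_e$, we have $L=(D-J_1+J_2)+E$. The matrix $M$ is the padded inverse of the reduced $D-J_1+J_2$.

For a deterministic vector $v$, put $\hat v=v-REv$. With $\partial_i=\partial/\partial g_i$,

$$R=M-MER,\qquad \hat v=v-ME\hat v,\qquad \partial_iR=-RW_iR,\qquad \partial_i\hat v=-RW_i\hat v. \tag{13}$$

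If $v=Mv'$, then $\hat v=Rv'$. In particular $\hat w=Ra$. Also $\hat\theta=\theta-RL\theta$. Both $L\hat\theta$ and $D\theta$ are supported on the coordinate of $Y$. Therefore, at $x^*$,

$$w^\top E\hat\theta=a^\top\hat\beta(x^*)-\psi,\qquad \theta^\top E\hat\theta=\hat\theta^\top L\hat\theta-\theta^\top D\theta=\mathbf Y^\top P\mathbf Y-(\sigma_1^2-\sigma_2^2). \tag{14}$$

Finally, the map $\Psi(B)=\mathcal S(MBM)$ satisfies

$$\Psi(J_e)=\Sigma^e,\qquad \Psi(\Sigma^e)=\sum_f\Theta_{ef}J_f/n_f. \tag{15}$$

#### 6.2.2 Invertibility

We use Theorems 2.8 and 2.10 of Bandeira, Boedihardjo and van Handel (2023) in the following form. Let $H=H_0+\sum_ig_iH_i$ with self-adjoint $d\times d$ coefficients, and let

$$H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes(l_i+l_i^*).$$

Here the $l_i$ are the creation operators on the full Fock space, so $l_i^*l_j=\delta_{ij}$ and each $l_i^*$ annihilates the vacuum. Let $\mathbb E_0$ be the vacuum expectation in the second factor. Put

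$$\mathfrak s^2=\Big\|\sum_iH_i^2\Big\|,\qquad \mathfrak v^2=\sup_{\|B\|_F\le1}\sum_i|\operatorname{tr}(H_iB)|^2 .$$

Then, for a universal constant $C$ and all $t,\eta>0$:

- with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C\{(\mathfrak v\mathfrak s)^{1/2}(\log d)^{3/4}+\mathfrak vt\}$ of the spectrum of $H_{\rm free}$;
- $\|\mathbb E(H-\mathrm i\eta)^{-1}-\mathbb E_0(H_{\rm free}-\mathrm i\eta)^{-1}\|\le C(\mathfrak v\mathfrak s)^2\eta^{-5}$.

**Lemma 3.** For some $C_0$, we have $\|R\|,\|W\|\le C_0$ with probability $1-O(e^{-\sqrt n})$. For deterministic $B$ of bounded norm, $n^{-1}\operatorname{tr}[B(R-M)]=o_P(1)$.

*Proof.* The bound on $\|W\|$ is standard. In the rest of the proof all matrices are reduced.

Let $\mathcal C=\sum_iW_i\otimes l_i$. By (11), $\mathcal C^*M\mathcal C=\mathcal S(M)$, so

$$L_{\rm free}=M^{-1}+\mathcal S(M)+\mathcal C+\mathcal C^*=(1+\mathcal C^*M)M^{-1}(1+M\mathcal C).$$

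Moreover $\|(M\mathcal C)^k\|^2=\|\Psi^k(\mathrm{Id})\|$. The matrix $\Psi(\mathrm{Id})$ is a bounded combination of the $J_e$ and $\Sigma^e$. By (15), $\Psi^2$ acts on the coefficients of such combinations through matrices similar to $T$, with similarities of bounded condition number. Hence these norms decay geometrically, uniformly in $n$.

Thus $1+M\mathcal C$ is invertible by a Neumann series, and $\|L_{\rm free}^{-1}\|\le C$. Since $\mathcal C^*$ annihilates the vacuum, $\mathbb E_0L_{\rm free}^{-1}=M$.

By (12), $\mathfrak s=O(1)$ and $\mathfrak v=O(n^{-1/2})$. The first cited statement with $t=n^{1/4}$ bounds $\|R\|$.

Let $\chi$ be a Lipschitz cutoff in $\|W\|$ and in the smallest singular value of the reduced $L$. Choose it equal to one if $\|R\|,\|W\|\le2C_0$ and zero if either norm exceeds $3C_0$. Its gradient in $g$ is $O(n^{-1/2})$. The second cited statement with $\eta=n^{-1/6}$ gives $\|\mathbb E[\chi R]-M\|\to0$. The gradient of $n^{-1}\chi\operatorname{tr}(BR)$ is $O(n^{-1/2})$, so the Poincaré inequality finishes the proof. ∎

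#### 6.2.3 Integration by parts

For a vector field $\mathsf u$, let $\nabla^*\mathsf u=\sum_i(g_i\mathsf u_i-\partial_i\mathsf u_i)$. We use the standard facts

$$\mathbb E[F\,\nabla^*\mathsf u]=\mathbb E\langle\nabla F,\mathsf u\rangle,\qquad \mathbb E(\nabla^*\mathsf u)^2\le\mathbb E\|\mathsf u\|^2+\mathbb E\|\nabla\mathsf u\|_F^2 .$$

Let $B,v,v'$ be deterministic and bounded. Take $\mathsf u_i$ to be the cutoff $\chi$ of Lemma 3 times, in turn,

$$n^{-1}\operatorname{tr}(BW_iR),\qquad v'^\top W_i\hat v,\qquad \hat v'^\top BW_i\hat v .$$

By (12), for bounded matrices $B_1,B_2$ and bounded vectors $v_1,v_2$,

$$\sum_{i,j}\operatorname{tr}(B_1W_iB_2W_j)^2\le C,\qquad \sum_{i,j}(v_1^\top W_jB_1W_iv_2)^2\le C/n .$$

Together with (12) and (13), this shows that $\|\mathsf u\|^2+\|\nabla\mathsf u\|_F^2$ is $O(n^{-2})$ for the first field and $O(n^{-1})$ for the other two. Computing $\nabla^*\mathsf u$ with (11) gives

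$$n^{-1}\operatorname{tr}\big[B(W+\mathcal S(R))R\big]=O_P(n^{-1}), \tag{16}$$

$$v'^\top(W+\mathcal S(R))\hat v=O_P(n^{-1/2}), \tag{17}$$

$$\hat v'^\top\big[B(W+\mathcal S(R))+\mathcal S(RB)\big]\hat v=O_P(n^{-1/2}). \tag{18}$$

With a corresponding cutoff, (16) also holds for $R(x)$ at any deterministic $x\in[0,1]$, on any event where $\|R(x)\|$ and $\|W\|$ are bounded by a given constant.

**Lemma 4.** For $B\in\{J_1,J_2,\Sigma^1,\Sigma^2\}$ we have $\operatorname{tr}[B(R-M)]=O_P(1)$. Hence $\|\mathcal S(R-M)\|=O_P(1/n)$. For bounded deterministic $v,v'$,

$$v'^\top\hat v=v'^\top v+o_P(1),\qquad \hat v'^\top J_e\hat v=n_e\sum_f\Lambda_{ef}\,v'^\top(\Sigma^f+J_f)v+o_P(1). \tag{19}$$

*Proof.* Suppose a linear functional $\ell$ satisfies $\ell(B)=\ell_0(B)+\ell(\Psi(B))$ for the four matrices $B$. Solving with (15) gives

$$\ell(J_e)=n_e\sum_f\Lambda_{ef}\big(\ell_0(J_f)+\ell_0(\Sigma^f)\big),\qquad \ell(\Sigma^e)=\ell(J_e)-\ell_0(J_e). \tag{20}$$

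The coefficients $n_e\Lambda_{ef}$ are bounded.

First take $\ell(B)=n^{-1}\operatorname{tr}[B(R-M)]$. By (13), (16) and the symmetry $\operatorname{tr}[B_1\mathcal S(B_2)]=\operatorname{tr}[B_2\mathcal S(B_1)]$,

$$\ell(B)=n^{-1}\operatorname{tr}[BM\mathcal S(R-M)R]+O_P(1/n)=\ell(\mathcal S(RBM))+O_P(1/n).$$

By Lemma 3, the four coefficients of $\mathcal S(RBM)$ differ from those of $\Psi(B)$ by $o_P(1)$. Let $\bar\ell$ be the largest of the four values $|\ell(B)|$. Then (20) gives $\bar\ell\le o_P(1)\bar\ell+O_P(1/n)$, which proves the first claim.

The first part of (19) now follows from (13) and (17). Likewise, (13) and (18) give

$$\hat v'^\top B\hat v=\hat v'^\top Bv-\hat v'^\top BME\hat v=v'^\top Bv+\hat v'^\top\Psi(B)\hat v+o_P(1).$$

Apply (20) to $\ell(B)=\hat v'^\top B\hat v$. ∎

#### 6.2.4 The data-driven weights

**Lemma 5.** With probability tending to one $\hat x$ exists, and $\hat x=x^*+O_P(1/n)$.

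*Proof.* After a rescaling of blocks that does not depend on $x$, the reduced $L(x)$ becomes

$$\begin{pmatrix}0&\mathbf X^\top\\ \mathbf X&J_2-x\,\mathrm{Id}\end{pmatrix}.$$

Its determinant is a nonzero multiple of $\det(U_2^\top U_2-x\,\mathrm{Id})$. Put $m_e(x)=\operatorname{tr}(J_eR(x))/n_e$. Logarithmic differentiation gives

$$\sum_j\frac1{x-\alpha_j}=-(n-p)\big(m_1(x)+m_2(x)\big). \tag{21}$$

*Existence of a solution near $x^*$.* By Lemma 3, all $\alpha_j$ are at distance at least $c$ from $x^*$ with probability tending to one. By Lemma 4, $m_e(x^*)=-s_e+O_P(1/n)$, so (21) is $O_P(1)$ at $x^*$. Between the poles in $[0,1]$, its derivative is at most $-(n-p)$. Thus the gap containing $x^*$ has exactly one solution of (2), and that solution is $x^*+O_P(1/n)$.

*This solution is selected.* By its definition, $\hat x$ is then at distance at least $c/2$ from all $\alpha_j$. The symmetric matrix $S=J^{1/2}RJ^{1/2}$ has nonzero eigenvalues $1/(\alpha_j-x^*)$, and

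$$R(x)=R+(x-x^*)RJ^{1/2}\big(\mathrm{Id}-(x-x^*)S\big)^{-1}J^{1/2}R .$$

The inverse in the middle has eigenvalues $1$ and $(\alpha_j-x^*)/(\alpha_j-x)$. Hence $\|R(\hat x)\|\le C$ with probability tending to one.

Apply (16) on a finite grid of values of $x$, and let the mesh tend to zero after $n\to\infty$. Since $R(x)$ is Lipschitz near $\hat x$, we obtain (16) at $\hat x$ with error $o_P(1)$. For bounded deterministic $B$ that vanishes on the row and column of $Y$, we have $\operatorname{tr}B=\operatorname{tr}[BL(\hat x)R(\hat x)]$. Therefore

$$\operatorname{tr}B=-\operatorname{tr}\Big[B\Big(\sum_ed_e(\hat x)J_e+\mathcal S(R(\hat x))\Big)R(\hat x)\Big]+o_P(n). \tag{22}$$

Subtracting the trace of $L(x)R(x)$ over the first $p$ coordinates from its trace over the last $n$ gives $xm_1-(1-x)m_2=-1$. With (21), it follows that $m_e=-s_e$ exactly at every solution of (2). Equivalently $\operatorname{tr}P_{ee}=s_e$, which is the leverage identity of Section 4.1.

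Consequently $\mathcal S(R(\hat x))=-D+\sum_e\hat t_eJ_e$, where $\hat t_e=\operatorname{tr}(\Sigma^eR(\hat x))/n_e$. Taking $B=\Gamma_eG^{-1}$ in (22) gives $\hat t_e=t_e+o_P(1)$. Taking $B=J_e$ gives $d_e(\hat x)+\hat t_e=s_e+o_P(1)$.

Since $d_e(x^*)=s_e-t_e$, we conclude that $\hat x=x^*+o_P(1)$. So $\hat x$ lies in the gap of $x^*$ and is the solution found above. ∎

#### 6.2.5 Proof of Theorem 2

By Lemma 5, $L(\hat x)-L$ and $R(\hat x)-R$ have norm $O_P(1/n)$. We may therefore evaluate all statistics at $x^*$.

*Variance estimation.* By (19),

$$\big(\|\mathbf r_e\|^2,\|\mathbf b_e\|^2,\mathbf b_e^\top\mathbf r_e\big)=\sum_f\Lambda_{ef}\,(\sigma_f^2,\omega_f^2,\rho)+o_P(1/n).$$

On the event of Lemma 3, the errors in (19) are bounded. They tend to zero along every deterministic sequence of unit vectors, so they do so uniformly in mean. We may thus sum (19) over the standard basis vectors $v=v'$ of block $f$, for which $\hat v=\pm Rv$. This gives $\hat\Lambda=\Lambda+o_P(1/n)$.

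The eigenvalues of $n\Lambda$ lie in $[1,C]$. Hence $\hat\sigma_e^2$, $\hat\omega_e^2$ and $\hat\rho_e$ are consistent. Since $nV^\pm\ge c$ by Section 6.1.3, $\hat V^\pm/V^\pm\to1$ in probability.

*Asymptotic normality.* Let $u$ be a bounded combination of $w$ and $\theta$. Put $F=u^\top E\hat\theta$ and $\mathsf u_i=\chi\,u^\top W_i\hat\theta$. Then $\partial_iF=\hat u^\top W_i\hat\theta$. By the calculation behind (17) and by Lemma 4,

$$\sqrt nF=\xi+o_P(1),\qquad \xi=\sqrt n\,\nabla^*\mathsf u,$$

and $\xi$ is bounded in $L^2$. For real $b$, integration by parts gives

$$\mathbb E\big[\xi e^{\mathrm ib\sqrt n\chi F}\big]=\mathrm ib\,\mathbb E\big[\Upsilon e^{\mathrm ib\sqrt n\chi F}\big],\qquad \Upsilon=n\langle\mathsf u,\nabla(\chi F)\rangle .$$

The variable $\Upsilon$ is bounded. On the event of Lemma 3, (11) and $J_eu=0$ give

$$\Upsilon=\sum_e\frac n{n_e}\Big[(u^\top\Sigma^e\hat u)(\hat\theta^\top J_e\hat\theta)+(u^\top\Sigma^e\hat\theta)(\hat\theta^\top J_e\hat u)\Big].$$

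By (19), $\Upsilon=nV(u)+o_P(1)$, where

$$V(u)=\sum_{e,f}\Lambda_{ef}\big[(u^\top\Sigma^eu)\sigma_f^2+(u^\top\Sigma^e\theta)(u^\top\Sigma^f\theta)\big].$$

Pass to any subsequence along which $nV(u)\to v_0$ and $\xi$ converges in law. By uniform integrability, the limiting characteristic function solves $\phi'(b)=-v_0b\,\phi(b)$. The limit of $\sqrt nF$ is therefore $\mathcal N(0,v_0)$.

By (14), the choice $u=w$ proves the theorem for the plus sign.

For the minus sign, $u=\theta$ shows that $\mathbf Y^\top P\mathbf Y=O_P(n^{-1/2})$. Its estimated coefficient in $\hat\psi^-$ may thus be replaced by $\rho/\sigma_1^2$. The choice $u=w-(\rho/\sigma_1^2)\theta$ has $V(u)=V^-$ and completes the proof. ∎

#### 6.2.6 Proof of Proposition 1

Here $\tau=O(p/n)\to0$. Using $p=n_1t_1-n_2t_2$, we find

$$\frac{n_1}n-x^*=\frac{n_1n_2}{n(n-p)}(t_1+t_2)=o(1).$$

Between these two points, $R(x)=R+o_P(1)$ uniformly in norm. Differentiating $\theta-R(x)L(x)\theta$ and applying (19) gives, uniformly on this segment,

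$$\frac d{dx}\,a^\top\hat\beta(x)=-\hat w^\top J\hat\theta+o_P(1)=-\frac{n(n-p)}{n_1n_2}\,\rho+o_P(1).$$

Integrate from $x^*$ to $n_1/n$, and use $a^\top\hat\beta(x^*)=\hat\psi^++O_P(1/n)$. ∎

## References

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

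Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.* 49.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30.

Long, J. P., Zhu, H., Do, K.-A. and Ha, M. J. (2023). Estimating causal effects with hidden confounding using instrumental variables and environments. *Electron. J. Stat.* 17. arXiv:2207.14753.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54.

Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27.

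Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. *Probab. Theory Related Fields* 145.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* 65.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman.* IMS.

Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019). Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Ann. Statist.* 47. arXiv:1706.06159.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

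Wang, Q. and Yao, J. (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Ann. Statist.* 45.

Wang, Z., Hu, Y., Bühlmann, P. and Guo, Z. (2024). Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850.
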